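# No Simple Dimension for Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transductive mistake bound of a class with Littlestone dimension $d$ lies between $\Omega(\sqrt d)$ and $d$, and both ends are attained (Chase, Hanneke, Moran, and Shafer, 2025). We ask whether one can tell, from the class, where in this range it lies. We prove that in two precise senses the quadratic estimate cannot be improved.

First, there are two classes of the same Littlestone dimension $(1+o(1))d$ that no formula of counting logic with $w$ variables distinguishes, yet whose mistake bounds are at least $d$ and $O(\sqrt d+\log w)$. This is tight for $d<w\le 2^d$. The VC and Littlestone dimensions are defined with linearly many variables, whereas any constant-factor characterization of the transductive mistake bound needs exponentially many.

Second, for a class given as a matrix with at most $N$ rows and columns, computing the mistake bound is NP-hard. The best approximation ratio achievable in quasi-polynomial time is $\Theta(\sqrt{\log N})$, unless NP has randomized quasi-polynomial algorithms. The Littlestone dimension attains this ratio.

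## 1 Introduction

In the classical models of binary classification, the difficulty of a hypothesis class is captured by a single combinatorial number. For PAC learning this is the VC dimension, and for online learning it is the Littlestone dimension. Each is defined by inspecting a few points at a time, and each can be computed from the table of a finite class in quasi-polynomial time.

Transductive online learning sits between these models. Labels are predicted one by one, but the unlabeled sequence is announced beforehand. Chase et al. (2025) determined how much this announcement can be worth. A class that costs $d$ mistakes in the standard game always costs $\Omega(\sqrt d)$ in the transductive game, and for some classes $O(\sqrt d)$ suffices. For other classes the announcement saves nothing. This raises a question about individual classes.

**Question 1.** *Given a hypothesis class, can one tell whether unlabeled data helps to learn it online?*

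One can always solve the game for every possible sequence. The purpose of a dimension is to avoid such a search, so the concrete question is the following.

**Question 2.** *Is there a dimension of the usual kind, or any quantity that is about as easy to compute as the Littlestone dimension, that estimates the transductive mistake bound better than quadratically?*

We answer both parts negatively, with matching bounds. The answer for dimensions is unconditional.

### 1.1 Setting: Mistake Bounds and Dimensions

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. All classes and domains in this paper are finite and nonempty. In round $t$ of the *standard* game, an adversary presents $x_t\in\mathcal X$, a deterministic learner guesses its label, and the adversary reveals the label $y_t$. The labels must agree with some member of $\mathcal H$. The optimal worst-case number of mistakes is the Littlestone dimension $\mathsf{LD}(\mathcal H)$ (Littlestone, 1988).

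In the *transductive* game, the adversary discloses the entire sequence $x_1,\dots,x_T$ before the first round. We write $\mathsf M_{\rm tr}(\mathcal H)$ for the optimal worst-case number of mistakes, maximized over all finite sequences.

To reason about all dimensions of the usual kind, we need a language for them. The statement $\mathsf{LD}(\mathcal H)\ge t$ reads

$$
\exists x_1\bigwedge_{y_1\in\{0,1\}}\cdots\ \exists x_t\bigwedge_{y_t\in\{0,1\}}\exists h\ \bigwedge_{i\le t}h(x_i)=y_i. \tag{1}
$$

It describes an exponentially large tree, but it refers to only $t+1$ objects at any one time. We call this number the *width* of the sentence. Our language also permits negation, counting, and infinite conjunctions and disjunctions (Definition 5.4). We write $\mathcal H\equiv_w\mathcal H'$ if the two classes satisfy the same sentences of width at most $w$.

A *dimension of width $w(\cdot)$* is a numerical parameter $D$ such that, for every $t\in\mathbb N$, the statement $D(\mathcal H)\ge t$ is expressed by a sentence of width at most $w(t)$. The VC dimension, the Littlestone dimension, the threshold dimension, the star number, and their duals all have width $t+1$. Because counting is allowed, $\log|\mathcal H|$ has width $1$.

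### 1.2 Main Results

**Theorem 1.1 (Main result).**

- *For all $d,w\ge2$ there are classes $\mathcal H\equiv_w\mathcal H'$, with the same Littlestone dimension $(1+o(1))d$, such that*
$$\mathsf M_{\rm tr}(\mathcal H)\ge d\qquad\text{and}\qquad \mathsf M_{\rm tr}(\mathcal H')=O(\sqrt d+\log w).$$
- *Conversely, if $d<w\le2^d$, $\mathcal H\equiv_w\mathcal H'$ and $\mathsf M_{\rm tr}(\mathcal H)\ge d$, then $\mathsf M_{\rm tr}(\mathcal H')=\Omega(\sqrt d+\log w)$.*

Thus even $2^{\sqrt d}$ variables cannot separate a class for which unlabeled data is nearly useless from one for which it gives the full quadratic gain.

**Corollary 1.2.** *Let $D$ be a dimension of width $w(\cdot)$ with $\mathsf M_{\rm tr}=O(D)$. For every $d$, some class has $D\ge d$ and $\mathsf M_{\rm tr}=O(\sqrt d+\log w(d))$. In particular, if $\mathsf M_{\rm tr}=\Theta(D)$ then $w(d)=2^{\Omega(d)}$.*

Our second result places no restriction on how a quantity is defined. The input is the binary matrix of a class, and its *size* is $N=\max\{|\mathcal H|,|\mathcal X|\}$. A *$\rho$-approximation* is a number $A$ with $A\le\mathsf M_{\rm tr}(\mathcal H)\le\rho A$.

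**Theorem 1.3 (Computational complexity).** *There are constants $c,C>0$ such that the following hold.*

1. *Deciding whether $\mathsf M_{\rm tr}(\mathcal H)\ge t$ is NP-complete. It remains NP-hard on inputs with $t=\mathsf{LD}(\mathcal H)$.*
2. *No constant ratio is achievable in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
3. *Ratio $C\sqrt{\log N}$ is achievable in time $N^{O(\log N)}$. Ratio $c\sqrt{\log N}$ is not achievable (for all large $N$) in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.*
4. *Let $\rho:\mathbb N\to\mathbb N$ be nondecreasing and polynomial-time computable, with $\rho(N)\le c\sqrt{\log N}$ for large $N$. Ratio $\rho$ is achievable in time $2^{O(N^{2/\rho})}$. Under the randomized Exponential Time Hypothesis, it is not achievable in time $2^{O(N^{c/\rho})}$.*

Under this hypothesis, changing the ratio by a constant factor around $\sqrt{\log N}$ moves the cost from $2^{O(\log^2N)}$ to $2^{2^{\Theta(\sqrt{\log N})}}$.

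### 1.3 Related Works

Ben-David, Kushilevitz, and Mansour (1997) introduced the transductive game and expressed its value as a maximum, over sequences, of the rank of a tree. Hanneke, Raman, Shaeiri, and Subedi (2024) recast this quantity as the level-constrained branching dimension. These exact descriptions range over whole sequences, and Theorem 1.1 shows that exponentially many points are unavoidable. Hanneke, Moran, and Shafer (2023) bounded the value in terms of several familiar dimensions.

The closest work is Chase et al. (2025). Our converse and our algorithms follow directly from their lower bound and their bound on sequence length. Our constructions start from their idea of placing rare ones off the paths of a Littlestone tree.

The complexity of the VC and Littlestone dimensions was studied by Papadimitriou and Yannakakis (1996), Frances and Litman (1998), and Manurangsi and Rubinstein (2017). Manurangsi (2023) proved that it is hard to distinguish large VC dimension from small Littlestone dimension. Since $\mathsf{VC}\le\mathsf M_{\rm tr}\le\mathsf{LD}$, this already rules out polynomial-time $o(\log N)$-approximation of $\mathsf M_{\rm tr}$ under Gap-ETH. That gap problem is solvable in time $N^{O(\log N)}$, so it cannot give lower bounds beyond this time. Manurangsi (2026) gives hardness results for the threshold dimension.

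Width lower bounds in counting logic originate with Cai, Fürer, and Immerman (1992). Atserias and Dawar (2019) used them to prove unconditional inapproximability results. We borrow their device of comparing a locally solvable linear system with its homogeneous version, and our induction is a form of the bijective game of Hella (1996). Our reduction uses the conflict graph of Feige et al. (1996) and sampling in the style of Zuckerman (1996).

Ben-David et al. (2019) and Lechner and Ben-David (2024) ruled out dimensions for other learning problems. The obstruction here is different in kind: the Littlestone dimension does characterize when the mistake bound is finite, and the difficulty is in estimating its size.

## 2 Technical Overview

### 2.1 Many Copies of Each Node

Take a binary tree of depth $d$, with one hypothesis per branch. If every hypothesis is zero off its path, the adversary forces $d$ mistakes by listing the nodes level by level. Chase et al. showed that rare random ones off the paths reduce this to $O(\sqrt d)$, because a long sequence then reveals the branch at little cost to the learner.

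We make the choice between these two behaviors depend on a constraint satisfaction problem. Every node and every branch is replaced by many copies, one for each possible local assignment. An off-path one can occur only where two local assignments conflict.

A global solution selects a conflict-free copy of the whole tree, on which the adversary forces $d$ mistakes. If the constraints are far from satisfiable, every large selection of copies contains conflicts, and the branch is revealed again. We require conflicts only in selections that involve many *distinct* nodes and branches, so the learner must cope with arbitrarily many copies of the same few nodes.

### 2.2 Proof Ideas for Indistinguishability

Two requirements pull against each other. A hypothesis must carry enough information to satisfy any small set of constraints. But that information must be learnable with only $O(\sqrt d)$ mistakes.

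We meet both with polynomials of degree $O(\sqrt d)$ over a field of size $2^{d+1}$. Each edge of a sparse random graph imposes one linear equation on the polynomials at its ends. The label of an edge records only whether its equation fails. Hence a learner that guesses "fails" obtains a whole field element from each mistake.

With zero right-hand sides the system has a solution, and with random right-hand sides all its large parts are unsolvable. On small parts of the graph, interpolation solves both systems. Translating by these local solutions makes the two classes look identical.

### 2.3 Proof Ideas for Hardness

Here a local assignment satisfies $O(d)$ random clauses of a formula supplied by the PCP theorem. If the formula is unsatisfiable, polynomially many nodes and branches already force a conflict. We keep each conflict with probability about $2^{-\sqrt d}$, which makes the off-path labels cheap to learn.

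### 2.4 Where $\sqrt d+\log w$ Comes From

Informally, suppose the graph has density $2^{-\alpha}/w$. Its subgraphs on $w$ vertices then have average degree $O(d/\alpha)$, and this dictates the degree of the polynomials. The branch is revealed after roughly $2^\alpha w$ distinct nodes, on which the tree itself costs $O(\alpha+\log w)$ mistakes. The sum $d/\alpha+\alpha+\log w$ is smallest at $\alpha=\sqrt d$.

## 3 Directions for Future Work

1. The reduction in Section 8 is randomized. Can it be made deterministic while retaining the quadratic gap?
2. The construction in Section 7 uses a domain of size $2^{\Theta(d^{3/2})}$. Does size $2^{O(d)}$ suffice?
3. Is there a characterization of linear width within structured families, such as intersection-closed classes?

## 4 Organization

Section 5 collects definitions and known results. Section 6 analyzes the classes used in both constructions. Section 7 proves Theorem 1.1 and Corollary 1.2. Section 8 proves Items 2–4 of Theorem 1.3, and Section 9 proves Item 1.

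## 5 Preliminaries

Logarithms are to base $2$, and $\oplus$ is addition modulo $2$.

### 5.1 Mistake Bounds

The Halving algorithm gives $\mathsf M_{\rm tr}(\mathcal H)\le\mathsf{LD}(\mathcal H)\le\log|\mathcal H|$. Neither mistake bound increases when hypotheses or instances are removed. Write $\mathrm{val}(\mathcal H,x)$ for the value of the transductive game on a fixed sequence $x$.

**Fact 5.1** (Ben-David et al., 1997). *The value of the empty sequence is $0$. If all hypotheses agree on the first instance, it can be deleted without changing the value. Otherwise it splits the class into two parts. If these have values $v_0,v_1$ on the remaining sequence, the value is $\max\{v_0,v_1\}+\mathbb 1[v_0=v_1]$.*

**Theorem 5.2** (Chase et al., 2025). *There is $c_0>0$ such that for every class $\mathcal H$:*

- *(a) $\mathsf M_{\rm tr}(\mathcal H)\ge c_0\sqrt{\mathsf{LD}(\mathcal H)}$.*
- *(b) If $\mathsf M_{\rm tr}(\mathcal H)\ge t$, then $\mathrm{val}(\mathcal H,x)\ge t$ for some sequence $x$ of length $2^t-1$.*

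**Fact 5.3** (Weighted Majority; Littlestone and Warmuth, 1994). *Any $m$ prediction algorithms can be combined into one that makes at most $\frac52(s+\log m)$ mistakes on every sequence on which one of them makes at most $s$.*

### 5.2 Width

**Definition 5.4.** Variables range either over $\mathcal X$ or over $\mathcal H$. The atomic formulas are $h(x)=1$, $x=x'$ and $h=h'$. Formulas are built from these by negation, by finite or infinite conjunctions and disjunctions, and by the quantifiers $\exists^{\ge j}$ ("there are at least $j$"), for $j\in\mathbb N$. A formula has *width at most $w$* if each of its subformulas has at most $w$ free variables. A *sentence* is a formula without free variables.

### 5.3 Trees

Fix $d\ge2$. The *nodes* are the binary strings of length less than $d$, and the *branches* are those of length $d$. Denote these sets by $U$ and $B$, and let $V=U\cup B$, so that $|V|<2^{d+1}$. A pair $(b,u)\in B\times U$ is *on-path* if $u$ is a prefix of $b$, and *off-path* otherwise. Each branch has $d$ on-path nodes. Define $g_b:U\to\{0,1\}$ by

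$$g_b(u)=\mathbb 1[\,u1\text{ is a prefix of }b\,].$$

**Fact 5.5.** *The class $\{g_b:b\in B\}$ has transductive mistake bound $d$. It has at most $|S|+1$ distinct restrictions to any $S\subseteq U$.*

*Proof.* List the nodes by increasing length. On each level, the earlier labels determine the on-path node. The other nodes of that level have label $0$, and both labels are available for the on-path node. This forces $d$ mistakes, which is the most possible for $2^d$ functions.

If $g_b$ is not zero on $S$, let $u^*$ be the longest node of $S$ that it labels $1$. For $u\in S$, we have $g_b(u)=1$ exactly when $u1$ is a prefix of $u^*1$. So $u^*$ determines the restriction. ∎

## 6 Lifts of a Tree

### 6.1 Statement

**Definition 6.1 (Lift).** A *lift* consists of finite sets $I$ and $\mathcal X$, surjections $b:I\to B$ and $u:\mathcal X\to U$, and a matrix $E\in\{0,1\}^{I\times\mathcal X}$ with $E(i,x)=0$ whenever $(b(i),u(x))$ is on-path. Its class is $\mathcal H=\{h_i:i\in I\}$, where

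$$h_i(x)=g_{b(i)}(u(x))\oplus E(i,x).$$

We say that row $i$ lies *above* $b(i)$, and that column $x$ lies *above* $u(x)$. A *$K$-rectangle* consists of $K$ rows above distinct branches and $K$ columns above distinct nodes. A *zero section* is a choice of one row above each branch and one column above each node, such that $E$ vanishes on the chosen submatrix.

**Lemma 6.2.** *Consider a lift in which the rows of $E$ form a class of Littlestone dimension at most $s$.*

- *(a) $d\le\mathsf{LD}(\mathcal H)\le d+s\log(3d+3s)$.*
- *(b) If there is a zero section, then $\mathsf M_{\rm tr}(\mathcal H)\ge d$.*
- *(c) If $E$ is nonconstant on every $K$-rectangle, then $\mathsf M_{\rm tr}(\mathcal H)\le5\big(s+\log((d+3)K)\big)$.*

### 6.2 Algorithm

Fix a standard online learner $L$ for the rows of $E$ with mistake bound $s$. On unrealizable histories, let it predict $0$. For a binary function $g$ on nodes, let $L_g$ be the learner that runs $L$ on the labels $y_t\oplus g(u(x_t))$ and adds $g(u(x_t))$ to its predictions modulo $2$. If the target is $h_i$ and $g$ agrees with $g_{b(i)}$ on the nodes that occur, then $L_g$ makes at most $s$ mistakes.

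> **Algorithm 1.** Let $R=(d+2)K$.
>
> *Phase 1* is the shortest prefix of the sequence whose instances lie above $R$ distinct nodes, or the whole sequence if there is no such prefix. Let $S$ be its set of nodes. Predict by Weighted Majority over the learners $L_g$, one for each distinct restriction $g=g_b|_S$.
>
> *Phase 2* is the rest of the sequence. Let $B'$ be the set of branches $b(i)$ such that $h_i$ agrees with all labels of Phase 1. Predict by Weighted Majority over fresh copies of $L_{g_b}$, for $b\in B'$.

The next claim adapts the transition to Halving in Chase et al. (2025).

**Claim 6.3.** *If $E$ is nonconstant on every $K$-rectangle and Phase 2 is reached, then $|B'|<K$.*

*Proof.* Otherwise, choose $K$ rows $i$ above distinct branches such that each $h_i$ agrees with Phase 1. Choose $R$ instances of Phase 1 above distinct nodes. At most $dK$ of these are on-path for some chosen row. On each of the other instances $x$, of which there are at least $2K$, all chosen rows have $E(i,x)=h_i(x)$, and this is the revealed label. Some $K$ of these instances have the same label. This gives a constant $K$-rectangle, a contradiction. ∎

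### 6.3 Proof

*Proof of Lemma 6.2.* (a) Choose one instance above each node. The resulting tree is shattered, since $E$ vanishes on-path. So $\ell=\mathsf{LD}(\mathcal H)$ is at least $d$.

Weighted Majority over all the learners $L_{g_b}$ gives $\ell\le\frac52(d+s)$, so $\ell+1\le3(d+s)$. Now take a shattered tree witnessing $\mathsf{LD}(\mathcal H)=\ell$. Each of its $2^\ell$ label sequences is realized by some $h_i$. It can be reconstructed from $b(i)$ and the set of at most $s$ rounds on which $L_{g_{b(i)}}$ errs. Hence $2^\ell\le2^d(\ell+1)^s$, which gives the upper bound.

(b) On a zero section, $\mathcal H$ restricts to $\{g_b:b\in B\}$. Apply Fact 5.5.

(c) Phase 1 combines at most $R+1\le(d+3)K$ learners by Fact 5.5. Phase 2 combines fewer than $K$ by Claim 6.3. In each phase one of the learners makes at most $s$ mistakes. Apply Fact 5.3 twice. ∎

## 7 Indistinguishable Classes

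### 7.1 Statement

**Theorem 7.1.** *There is a constant $C$ such that for all integers $d,w\ge2$ there are classes $\mathcal H,\mathcal H'$ on a common finite domain satisfying:*

1. *$\mathcal H\equiv_w\mathcal H'$.*
2. *$d\le\mathsf{LD}(\mathcal H)=\mathsf{LD}(\mathcal H')\le d+C\sqrt d\log d$.*
3. *$\mathsf M_{\rm tr}(\mathcal H)\ge d$ and $\mathsf M_{\rm tr}(\mathcal H')\le C(\sqrt d+\log w)$.*

### 7.2 Hypothesis Classes

Set

$$
\alpha=\lceil\sqrt{d+3}\,\rceil,\quad r=4\alpha,\quad W=2w+4\alpha,\quad p=\frac{2^{-\alpha}}{W},\quad K=\frac{16(d+1)(r+1)}p.
$$

Let $\mathbb F$ be the field with $q=2^{d+1}$ elements, and identify $V$ with a subset of $\mathbb F$. Let $\Pi$ be the space of polynomials over $\mathbb F$ of degree less than $r$.

Let $G$ be a bipartite graph on $B\cup U$ whose edges are off-path pairs, and let $\gamma:G\to\mathbb F$ label its edges. Define a lift with $I=B\times\Pi$ and $\mathcal X=U\times\Pi$ by

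$$
E_\gamma\big((b,f),(u,a)\big)=\mathbb 1\big[(b,u)\in G\ \text{ and }\ f(u)+a(b)\ne\gamma(b,u)\big]. \tag{2}
$$

Call its class $\mathcal H_\gamma$. The class $\mathcal H_0$ uses the same graph with all labels zero.

**Lemma 7.2.** *One can choose $G$ and $\gamma$ so that:*

- *(i) Every set of $t$ vertices, $1\le t\le W$, spans fewer than $\alpha t$ edges.*
- *(ii) Any $2\alpha$ nodes have fewer than $2\alpha$ common neighbors.*
- *(iii) $E_\gamma$ is nonconstant on every $K$-rectangle.*

*Proof.* Include each off-path pair with probability $p$, and give each edge a uniform label, all independently. A set of $t\le W$ vertices contains at most $t^2/4$ possible edges. It spans at least $\alpha t$ edges with probability at most

$$\left(\frac{etp}{4\alpha}\right)^{\alpha t}\le(Wp)^{\alpha t}=2^{-\alpha^2t}\le2^{-(d+3)t}.$$

There are at most $2^{(d+1)t}$ such sets. So (i) fails with probability at most $\sum_{t\ge1}4^{-t}=1/3$.

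A violation of (ii) gives $4\alpha\le W$ vertices spanning $4\alpha^2$ edges, so (i) implies (ii). Since $K\ge2\alpha$, (ii) rules out $K$-rectangles consisting of ones.

A fixed $K$-rectangle has at least $K^2-dK\ge K^2/2$ off-path entries. They lie above distinct pairs $(b,u)$, so they are independent. Each equals $1$ with probability $p(1-1/q)\ge p/2$. The rectangle is therefore zero with probability at most

$$e^{-pK^2/4}\le q^{-4K(r+1)}.$$

As $|I|,|\mathcal X|\le q^{r+1}$, there are at most $q^{2K(r+1)}$ rectangles. The probability that one of them is zero is less than $1/3$. Thus all three properties hold with positive probability. ∎

Fix such $G$ and $\gamma$ for the rest of the section.

### 7.3 Analysis

#### 7.3.1 Learning the Off-Path Labels

**Claim 7.3.** *For every edge labeling $\beta$, the rows of $E_\beta$ form a class of Littlestone dimension at most $8r$.*

*Proof.* Let $(b,f)$ be the target row. Suppose first that the learner knows $b$. On an instance $(u,a)$ with $(b,u)\notin G$, it predicts $0$. On an edge, it evaluates (2) if the history determines $f(u)$, and otherwise it predicts $1$. Each mistake reveals $f(u)=\beta(b,u)-a(b)$ at a new point $u$. Since $r$ values determine $f$, there are at most $r$ mistakes.

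When $b$ is unknown, the learner uses the following rule for as long as more than $r$ branches have a consistent row above them. On a repeated instance it repeats the known label. On a new instance $(u,a)$, it predicts $1$ exactly when it has already seen a label $1$ above $u$. There are two kinds of mistakes.

- *The prediction was $0$.* This reveals a new neighbor $u$ of $b$. By Lemma 7.2(ii), the rule is abandoned after at most $2\alpha$ such mistakes.
- *The prediction was $1$.* Then $u$ is one of these known neighbors, and the label shows that $f(u)+a(b)=\beta(b,u)$. Two such mistakes at the same node, on $a\ne a'$, show that $b$ is a root of $a-a'$. This leaves fewer than $r$ possible branches. So there are at most $2\alpha+1$ mistakes of this kind.

Once at most $r$ branches remain, combine their learners by Weighted Majority. The total number of mistakes is at most $r+1+\frac52(r+\log r)\le8r$. ∎

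#### 7.3.2 Local Solutions

A *solution on $S\subseteq V$* is a family $z=(z_v)_{v\in S}$ of polynomials in $\Pi$ such that

$$z_b(u)+z_u(b)=\gamma(b,u)\qquad\text{for every edge }(b,u)\text{ inside }S. \tag{3}$$

Call $S$ *closed* if every vertex outside $S$ has fewer than $2\alpha$ neighbors in $S$. Starting from a set $P$, repeatedly add a vertex with at least $2\alpha$ neighbors in the current set, until none exists. The result, denoted $\mathrm{cl}(P)$, is closed and lies in every closed superset of $P$. Hence it is well defined and monotone in $P$, and $\mathrm{cl}(\varnothing)=\varnothing$.

**Claim 7.4.** *If $P\subseteq P'\subseteq V$ and $|P'|\le w$, then every solution on $\mathrm{cl}(P)$ extends to a solution on $\mathrm{cl}(P')$.*

*Proof.* We may assume that $P'$ is nonempty. If the closure process added $|P'|$ vertices to $P'$, it would produce $2|P'|\le W$ vertices spanning at least $2\alpha|P'|$ edges. This contradicts Lemma 7.2(i). So $|\mathrm{cl}(P')|\le W$.

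Let $Q=\mathrm{cl}(P')\setminus\mathrm{cl}(P)$. By Lemma 7.2(i), every nonempty subset of $Q$ contains a vertex with fewer than $2\alpha$ neighbors in that subset. Removing such vertices one at a time, and reversing the order, lists $Q$ so that each vertex has fewer than $2\alpha$ earlier neighbors in $Q$. Each also has fewer than $2\alpha$ neighbors in the closed set $\mathrm{cl}(P)$.

Choose the polynomials in this order. When $v$ is reached, the equations (3) with previously assigned neighbors prescribe $z_v$ at fewer than $4\alpha=r$ distinct points. Interpolation supplies such a polynomial. ∎

#### 7.3.3 Comparing the Two Classes

**Claim 7.5.** *$\mathcal H_0\equiv_w\mathcal H_\gamma$.*

*Proof.* We first determine which rows define the same hypothesis. Rows above distinct branches give hypotheses that differ above the longest common prefix of those branches. The rows $(b,f)$ and $(b,f')$ give the same hypothesis exactly when $f-f'$ lies in

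$$\Pi_b=\{f''\in\Pi:\ f''\text{ vanishes on all neighbors of }b\}.$$

Indeed, if $f(u)\ne f'(u)$ at a neighbor $u$, a suitable constant polynomial $a$ separates them in (2). This description does not depend on the edge labels. So in both classes the hypotheses above $b$ are named by $\Pi/\Pi_b$, and the instances above $u$ are named by $\Pi$. Adding a fixed polynomial permutes each of these sets.

Let $\bar e$ be a tuple of instances and hypotheses, and let $P(\bar e)$ be the set of vertices below its entries. Given a solution $z$ on $\mathrm{cl}(P(\bar e))$, obtain $\bar e+z$ by replacing each entry $(v,f)$ with $(v,f+z_v)$. We prove that for every formula $\psi$ of width at most $w$, every assignment $\bar e$ to its free variables, and every such $z$,

$$\mathcal H_0\models\psi(\bar e)\iff\mathcal H_\gamma\models\psi(\bar e+z). \tag{4}$$

The proof is by induction on $\psi$.

*Atomic formulas.* Translation preserves equality and inequality. It also preserves the underlying vertices, and therefore the term $g_b(u)$. On an edge, (3) gives

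$$(f+z_b)(u)+(a+z_u)(b)=f(u)+a(b)+\gamma(b,u).$$

So the entry of $E_\gamma$ after translation equals the entry of $E_0$ before it. On a non-edge both entries are zero.

*Connectives.* For each immediate subformula, restrict $\bar e$ to its free variables and restrict $z$ to the corresponding closure. Then apply the induction hypothesis.

*Quantifiers.* Let $\psi=\exists^{\ge j}y\,\theta$. If $y$ is not free in $\theta$, then (4) follows because $y$ has the same number of possible values in both classes. Otherwise $|P(\bar e)|\le w-1$. For each vertex $v$, use Claim 7.4 to fix an extension $z^v$ of $z$ to $\mathrm{cl}(P(\bar e)\cup\{v\})$. Define

$$\pi(v,f)=(v,f+z^v_v).$$

This map permutes the elements above each vertex, so it permutes the range of $y$. By the induction hypothesis, for every value $e'$ of $y$,

$$\mathcal H_0\models\theta(\bar e,e')\iff\mathcal H_\gamma\models\theta(\bar e+z,\pi(e')).$$

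The numbers of witnesses are therefore equal, which proves (4).

For a sentence, apply (4) with the empty tuple and the empty solution. ∎

### 7.4 Proof

*Proof of Theorem 7.1.* Take $\mathcal H=\mathcal H_0$ and $\mathcal H'=\mathcal H_\gamma$. Item 1 is Claim 7.5. By Claim 7.3, Lemma 6.2 applies to both classes with $s=8r=O(\sqrt d)$.

The zero polynomials form a zero section of $E_0$, so $\mathsf M_{\rm tr}(\mathcal H_0)\ge d$. By Lemma 7.2(iii) and Lemma 6.2(c),

$$\mathsf M_{\rm tr}(\mathcal H_\gamma)\le5\big(s+\log((d+3)K)\big)=O(\sqrt d+\log w).$$

Both Littlestone dimensions lie between $d$ and $d^*=d+\lceil s\log(3d+3s)\rceil$, and $d^*$ does not depend on $w$. We may run the construction with $\max\{w,d^*+1\}$ in place of $w$, which changes only the constant $C$. Then the classes agree on sentence (1) for every $t\le d^*$, so their Littlestone dimensions are equal. ∎

*Proof of Theorem 1.1.* The first part is Theorem 7.1. For the converse, $\mathsf{LD}(\mathcal H)\ge d$, and (1) expresses this with width $d+1\le w$. Thus $\mathsf{LD}(\mathcal H')\ge d$, and Theorem 5.2(a) gives $\mathsf M_{\rm tr}(\mathcal H')\ge c_0\sqrt d$.

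Next let $t=\lfloor\log w\rfloor\le d$ and $T=2^t-1$. Let $\mathcal Y$ be the family of sets $Y\subseteq\{0,1\}^T$ of label sequences using which an adversary can force $t$ mistakes. By Theorem 5.2(b), the statement $\mathsf M_{\rm tr}\ge t$ is equivalent to

$$\exists x_1\cdots\exists x_T\ \bigvee_{Y\in\mathcal Y}\ \bigwedge_{y\in Y}\exists h\ \bigwedge_{i\le T}h(x_i)=y_i.$$

This sentence has width $2^t\le w$. Hence $\mathsf M_{\rm tr}(\mathcal H')\ge\lfloor\log w\rfloor$ as well. ∎

*Proof of Corollary 1.2.* Suppose $\mathsf M_{\rm tr}\le\lambda D$ for an integer $\lambda\ge2$. Apply Theorem 7.1 with depth $\lambda d$ and width $\max\{2,w(d)\}$. Then $D(\mathcal H)\ge d$, so $D(\mathcal H')\ge d$, while $\mathsf M_{\rm tr}(\mathcal H')=O(\sqrt d+\log w(d))$. ∎

## 8 Hardness of Approximation

### 8.1 Statement

**Theorem 8.1.** *There are constants $\kappa,C_1\in\mathbb N$ and a randomized algorithm as follows. Given a 3-CNF formula $\varphi$ with $n\ge2$ clauses and an integer $d\ge2$, it runs in time $\mathrm{poly}(n,2^d)$ and outputs a class $\mathcal H$ of size exactly $N=2^{\kappa d}$. With probability at least $3/4$:*

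1. *$d\le\mathsf{LD}(\mathcal H)\le d+C_1\sqrt d\log d$.*
2. *If $\varphi$ is satisfiable, then $\mathsf M_{\rm tr}(\mathcal H)\ge d$.*
3. *If $\varphi$ is unsatisfiable, then $\mathsf M_{\rm tr}(\mathcal H)\le C_1(\sqrt d+\log n)$.*

We use the PCP theorem in the following form.

**Theorem 8.2** (Arora and Safra, 1998; Arora et al., 1998). *There are $\varepsilon>0$ and a polynomial-time map $\varphi\mapsto\varphi'$ between 3-CNF formulas with nonempty clauses such that the following holds. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates at least an $\varepsilon$ fraction of the clauses of $\varphi'$.*

### 8.2 Hypothesis Class

Let $\varphi'$ have $m=n^{O(1)}$ clauses. Set $k=\lceil\sqrt d\,\rceil$ and $\ell=\lceil2(d+6)/\varepsilon\rceil$. Give every $v\in V$ a list of $\ell$ clauses of $\varphi'$, all sampled uniformly and independently.

A *view at $v$* specifies, separately for each clause in its list, a satisfying assignment to the variables of that clause. These assignments need not agree with one another. Let $I$ consist of the pairs of a branch and a view at it, and let $\mathcal X$ consist of the pairs of a node and a view at it. For a suitable constant $\kappa$,

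$$|I|,|\mathcal X|\le2^d7^\ell\le2^{\kappa d}=N.$$

A row and a column *conflict* if an assignment in the row's view and an assignment in the column's view give different values to some variable. For each conflicting off-path pair, independently set $E(i,x)=1$ with probability $2^{-k}$. All other entries are zero.

Output the class of this lift. Pad its domain to size $N$ with instances that all hypotheses label $0$, which affects neither mistake bound.

### 8.3 Analysis

Let $s_0=6\kappa k$ and $K=12\kappa dm^22^k$.

**Claim 8.3.** *With probability at least $15/16$, $E$ has no $s_0\times s_0$ submatrix of ones. In that case its rows have Littlestone dimension at most $2s_0$.*

*Proof.* For any lists, such a submatrix exists with probability at most $N^{2s_0}2^{-ks_0^2}\le2^{-4\kappa ds_0}\le1/16$.

The second statement is standard (compare Manurangsi, 2023, Lemma 21). Repeat known labels, and predict $0$ on new instances until $s_0$ of them have received label $1$. Fewer than $s_0$ consistent rows then remain, and Halving makes at most $\log s_0$ further mistakes. ∎

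**Claim 8.4.** *If $\varphi$ is unsatisfiable, then with probability at least $15/16$ over the lists, every $m$-rectangle contains a conflict.*

*Proof.* The probability that the lists of some $m$ vertices together miss at least $\varepsilon m/2$ clauses is at most

$$2^{(d+1)m}\cdot2^m\cdot(1-\varepsilon/2)^{\ell m}\le2^{-4m}.$$

Assume that this does not happen, and take an $m$-rectangle. Let $J$ be the set of clauses that occur both in a row's list and in a column's list. Then $|J|>(1-\varepsilon)m$.

Every variable of a clause in $J$ is assigned by at least one row and at least one column. If there is no conflict, all values given to that variable in the rectangle coincide. These values satisfy every clause of $J$, contradicting Theorem 8.2. ∎

**Claim 8.5.** *Fix lists for which every $m$-rectangle contains a conflict. With probability at least $15/16$, $E$ is nonzero on every $K$-rectangle.*

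*Proof.* Fix a $K$-rectangle. A uniformly random $m$-rectangle inside it always contains a conflict, so at least a $1/m^2$ fraction of its entries are conflicts. The number of off-path conflicts is therefore at least

$$K^2/m^2-dK\ge K^2/(2m^2).$$

The rectangle is zero with probability at most $\exp(-2^{-k}K^2/(2m^2))=e^{-6\kappa dK}$. There are at most $N^{2K}=2^{2\kappa dK}$ rectangles, and a union bound completes the proof. ∎

### 8.4 Proof

*Proof of Theorem 8.1.* On the event in Claim 8.3, Lemma 6.2 applies with $s=2s_0=O(\sqrt d)$. This gives Item 1.

If $\varphi$ is satisfiable, a satisfying assignment of $\varphi'$ induces a view at every vertex. These views never conflict, so they form a zero section. This gives Item 2.

If $\varphi$ is unsatisfiable, the events in Claims 8.3–8.5 all hold with probability at least $13/16$. Since $K\ge s_0$, the matrix $E$ is then nonconstant on every $K$-rectangle. As $\log K=O(\sqrt d+\log n)$, Lemma 6.2(c) gives Item 3. ∎

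*Proof of Theorem 1.3, Items 2–4.* We begin with the algorithms. Evaluating (1) exhaustively for $t\le\log N$ computes $\mathsf{LD}(\mathcal H)$ in time $N^{O(\log N)}$. By Theorem 5.2(a), the number $c_0\sqrt{\mathsf{LD}(\mathcal H)}$ is a $(\sqrt{\log N}/c_0)$-approximation.

For ratio $\rho$, let $t=\lceil(\log N)/\rho\rceil$. Evaluate all sequences of length $2^t-1\le2N^{1/\rho}$ using Fact 5.1. By Theorem 5.2(b), this computes $\min\{t,\mathsf M_{\rm tr}(\mathcal H)\}$. That is a $\rho$-approximation, since $\mathsf M_{\rm tr}(\mathcal H)\le\log N\le\rho t$. The running time is $2^{O(N^{1/\rho}\log N)}$, which is $2^{O(N^{2/\rho})}$ when $\rho\le\sqrt{\log N}$.

For the lower bounds, set $c=1/(4\kappa C_1)$ and let $\rho$ be as in Item 4. For all large $d$,

$$\frac d{\rho(2^{\kappa d})}\ge\frac{\sqrt d}{c\sqrt\kappa}\ge2C_1\sqrt d. \tag{5}$$

Given a formula with a large number $n$ of clauses, choose the least $d$ such that

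$$\frac d{\rho(2^{\kappa d})}>2C_1\log n. \tag{6}$$

By (5), it exists and $d=O(\log^2n)$. Also $d>\log n$, so (5) holds for this $d$. Averaging (5) and (6) gives $d/\rho(N)>C_1(\sqrt d+\log n)$. Hence a $\rho$-approximation for the class of Theorem 8.1 decides satisfiability with bounded error: accept exactly when it is at least $d/\rho(N)$.

If $\rho$ is constant, then $d=O(\log n)$ and the reduction is polynomial. This proves Item 2.

In general $N=2^{O(\log^2n)}$, so time quasi-polynomial in $N$ is quasi-polynomial in $n$. Taking $\rho=\max\{1,\lfloor c\sqrt{\log N}\rfloor\}$ proves Item 3.

Finally, the minimality of $d$ and the monotonicity of $\rho$ give $d/\rho(N)\le2C_1\log n+1$. Therefore

$$N^{c/\rho(N)}=2^{c\kappa d/\rho(N)}\le2\sqrt n.$$

An algorithm with running time $2^{O(N^{c/\rho})}$ would thus decide satisfiability in randomized time $2^{O(\sqrt n)}$. The randomized Exponential Time Hypothesis excludes time $2^{o(n)}$ for formulas with $n$ clauses (Impagliazzo, Paturi, and Zane, 2001). This proves Item 4. ∎

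## 9 Exact Computation

### 9.1 Statement

**Theorem 9.1.** *Deciding whether $\mathsf M_{\rm tr}(\mathcal H)\ge t$ is in NP. It is NP-hard under deterministic reductions, even on inputs with $t=\mathsf{LD}(\mathcal H)=\log|\mathcal H|$.*

### 9.2 Balanced Sequences

Each prefix of a sequence partitions $\mathcal H$ into *cells* of hypotheses that agree on that prefix. Call the sequence *balanced* if every split of a cell is into equal halves, and the final cells are singletons.

**Claim 9.2.** *If $|\mathcal H|=2^t$, then $\mathrm{val}(\mathcal H,x)\ge t$ if and only if $x$ is balanced.*

*Proof.* A balanced sequence has value $t$ by Fact 5.1. For the converse, use induction on $t$, the case $t=0$ being trivial. Consider the first instance that splits $\mathcal H$. Both parts have fewer than $2^t$ members, so both have value at most $t-1$ on the remaining sequence. By Fact 5.1, both values equal $t-1$. Each part then has at least, and hence exactly, $2^{t-1}$ members. Apply the induction hypothesis to each. ∎

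### 9.3 Hypothesis Class

Let $\varphi$ be a 3-CNF formula with nonempty clauses. By adding unused variables and repeating clauses, assume that it has $n$ variables and $2n$ clauses, where $n\ge2$ is a power of two.

The hypotheses are divided into *blocks*. Each variable has a block $Y_i$, a copy of $\{1,\dots,8\}$. Each clause has a block $Z_j$, a copy of $\{1,\dots,4\}$. In total there are $16n=2^t$ hypotheses. We specify an instance by the set of hypotheses that label it $1$.

- *Address instances.* One is $A=\bigcup_iY_i$. For each of the $\log n$ bit positions, there is the union of those $Y_i$ for which $i-1$ has a one in that position. There are $\log(2n)$ analogous unions of clause blocks.
- *Literal instances.* Suppose clause $j$ contains a literal of variable $i$. Its instance consists of $\{1,2\}\subseteq Z_j$, together with $\{1,2,3,4\}\subseteq Y_i$ if the literal is positive, or $\{1,2,3,5\}\subseteq Y_i$ if it is negative.
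- *Closing instances.* For every $i$, every four-element set $S\subseteq Y_i$, and every $a\in\{1,\dots,4\}$, there is an instance consisting of $S$ and the element $a$ of every clause block.

An adaptive adversary can halve the version space at every step until it is a singleton. It first uses address instances to isolate a block. It then uses three closing instances for a variable block, or a literal instance and a closing instance for a clause block. So the hypotheses are distinct and $\mathsf{LD}(\mathcal H)=t$.

### 9.4 Proof

*Proof of Theorem 9.1.* Repeated instances do not change the value of a sequence. So a sequence of length at most $|\mathcal X|$ is a certificate, and Fact 5.1 checks it in polynomial time. For hardness, by Claim 9.2 it suffices to show that a balanced sequence exists exactly when $\varphi$ is satisfiable.

Suppose that $\varphi$ has a satisfying assignment. List $A$, then the other address instances, and then the instance of one true literal from each clause. All splits so far are even. Each clause block now consists of two pairs, and each variable block is whole or halved. Use closing instances to refine the variable blocks to singletons, each time choosing $S$ to contain half of every cell in its block. These instances can split the pairs in the clause blocks only evenly. Two final closing instances, with $a=1$ and $a=3$, split any pairs that remain.

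Conversely, take a balanced sequence. It starts with $A$, since every other instance splits $\mathcal H$ unevenly. A literal or closing instance covers at most a quarter of any union of two or more blocks of the same kind. So a cell of this form can be split only by an address instance. By induction, every later cell either has this form or lies within one block. Consequently:

> (∗) When a block is first met by a literal or closing instance, that block is a cell.

Only closing instances separate the elements $1,2\in Y_1$, so the sequence contains one. Let $\tau$ be the time of the first. It meets each clause block in one element out of four. By (∗), each clause block must therefore have been met by a literal instance before time $\tau$.

The literals used before time $\tau$ are consistent. Indeed, by (∗), the first literal instance of variable $i$ halves $Y_i$. Address instances and literal instances of the same sign leave these halves intact. The first literal instance of the opposite sign would split one of the halves into parts of sizes $3$ and $1$, which is impossible. Setting all the literals used before time $\tau$ to true satisfies $\varphi$. ∎

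## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 45(1), 1998.

A. Atserias and A. Dawar. Definable inapproximability: New challenges for Duplicator. *J. Log. Comput.*, 29(8), 2019. arXiv:1806.11307.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nat. Mach. Intell.*, 1, 2019.

S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Mach. Learn.*, 29(1), 1997.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

Z. Chase, S. Hanneke, S. Moran, and J. Shafer. Optimal mistake bounds for transductive online learning. arXiv:2512.12567, 2025.

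U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

M. Frances and A. Litman. Optimal mistake bound learning is hard. *Inf. Comput.*, 144(1), 1998.

S. Hanneke, S. Moran, and J. Shafer. A trichotomy for transductive online learning. *NeurIPS*, 2023. arXiv:2311.06428.

S. Hanneke, V. Raman, A. Shaeiri, and U. Subedi. Multiclass transductive online learning. *NeurIPS*, 2024. arXiv:2411.01634.

L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 129(1), 1996.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2(4), 1988.

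N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 108(2), 1994.

P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. *ITCS*, 2023. arXiv:2211.01443.

P. Manurangsi. On the computational complexity of (extended) threshold dimension and (semi-)ladder index. arXiv:2607.28355, 2026.

P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. *COLT*, 2017.

C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.*, 53(2), 1996.

D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.
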